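# A Polynomial-Time Minimax Estimator of Nonparametric Polytree Models Without the Faithfulness Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Chow and Liu (1968) showed that tree-structured distributions can be fitted in polynomial time, and Liu et al. (2011) extended their method to smooth densities. For polytrees, in which a variable may have several parents, published polynomial-time methods need either the true skeleton or an assumption, such as faithfulness, that makes the graph recoverable. We describe the Block Search Algorithm, which needs neither. Suppose $n$ variables follow an unknown polytree of in-degree at most $d$ with $\beta$-Hölder conditional densities. When these densities are bounded below, our estimator returns, from $N$ samples, a polytree model with Kullback–Leibler risk $O(nN^{-2\beta/(2\beta+d+1)})$. This is the minimax rate up to a constant, and $n$ may be exponential in a power of $N$. When the densities may vanish, the minimax rate is $nN^{-\beta/(\beta+d+1)}$ up to logarithmic factors, and we attain that as well. The running time is polynomial for every fixed $d$ and $\beta$.

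## 1 Introduction

A Bayesian network with a known graph and in-degree at most $d$ can be estimated at the rate of a $(d+1)$-dimensional density, however many variables it has. When the graph is unknown, searching for it is the obstacle. Even among polytrees of in-degree two, finding the best fit is NP-hard (Dasgupta, 1999), and the best exact algorithm for bounded in-degree takes time about $2^n$ (Harviainen et al., 2026). That hardness result does not cover data that really come from a polytree. It leaves open whether such data can be fitted at the minimax rate in polynomial time.

We show that they can, with no assumption on edge strengths and no form of faithfulness. We also determine how well the graph alone can be chosen. For densities bounded below and $\beta>(d+1)/4$, the loss due to the chosen graph is $nN^{-4\beta/(4\beta+d+1)}$ up to logarithmic factors. This is optimal, and is of smaller order than the loss due to estimating the densities. The argument also applies to discrete variables, where it gives the sample bound of Choo et al. (2024) without their assumption that the skeleton is known.

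## 2 The Basic Assumptions for Polytree Estimation

### 2.1 Polytrees and the Markov Condition

Let $V$ be a set of $n$ variables. A **$d$-polytree** is a directed graph on $V$ whose skeleton is a forest and whose in-degrees are at most $d$, where $d\ge1$. We write $pa(u)$ for the parents of $u$, and call $\{u\}\cup pa(u)$ the **family** of $u$. Throughout, $k=d+1$.

**Markov Assumption:** The distribution $P$ has density $\prod_u p_u(x_u\mid x_{pa(u)})$ for an unknown $d$-polytree $G$.

We may take $G$ to be connected, by adding edges from one component to a parentless vertex of another. We use two standard consequences of the assumption (Lauritzen, 1996). Sets with no common ancestor are independent, where each vertex counts as its own ancestor. Separation in the moral graph, which joins any two members of a family, implies conditional independence.

Let $f_S$ be the marginal density of $S\subseteq V$, and put $h(S)=-\log f_S(x_S)$ and $h(u\mid K)=h(K\cup\{u\})-h(K)$. For $E\cap F\subseteq Z$, put
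$$\lambda(E;F\mid Z)=h(E\cup Z)+h(F\cup Z)-h(E\cup F\cup Z)-h(Z).$$
The expectations of $h$ and $\lambda$ are the entropy $H$ and the conditional mutual information $I$. Identities between these random variables are meant almost surely.

For a polytree $G'$ with parent sets $pa'$, let $P_{G'}$ have density $\prod_u f(x_u\mid x_{pa'(u)})$. It is the distribution Markov to $G'$ that is closest to $P$ in Kullback–Leibler divergence, and
$$D(P\|P_{G'})=\sum_u H(u\mid pa'(u))-H(V).$$

### 2.2 Faithfulness, trees and known skeletons

For $d=1$, Liu et al. (2011) bound the excess risk of a kernel version of the Chow–Liu algorithm by $nN^{-\beta/(2\beta+2)}$ up to logarithms. Their bound allows misspecification. For a correctly specified model, ours doubles the exponent of $N$. Györfi et al. (2023) obtain the $L_1$ rate $N^{-1/4}$ for Lipschitz tree densities.

For $d\ge2$, the graph can be recovered under nondegeneracy assumptions (Rebane and Pearl, 1987; Geiger et al., 1990). Finite-sample results assume information gaps or strong faithfulness (Gao and Aragam, 2021; Gao et al., 2025). Choo et al. (2024) and Bhattacharyya et al. (2024) avoid such assumptions for discrete variables, but are given the skeleton.

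Without these assumptions there are two difficulties. A variable can depend on its parents jointly while being independent of each, so pairwise statistics miss edges. Several variables can also carry the same information, so that a subtree can be attached in many places, and only some of the choices respect the in-degree bound.

Narasimhan and Bilmes (2004) and Chechetka and Guestrin (2007) learn junction trees by dynamic programming over approximately independent components. We use that idea too. To return a polytree with the right in-degree and a total error nearly linear in $n$, we form components at several thresholds and search over their intersections and differences.

### 2.3 Block Search Algorithm

Let $0$ be a dummy vertex, so that conditioning on $0$ means conditioning on nothing. Put
$$L=20d^2(\lfloor\log_2 n\rfloor+1),\qquad J=4L+2,\qquad \gamma=1/(10J+5).$$
The input is a tolerance $\eta>0$ and entropy estimates $\hat H(S)$ for $|S|\le k$, with $\hat H(\emptyset)=0$. Conditional versions are defined by subtraction.

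**Block Search Algorithm**

1. For each $p\in V\cup\{0\}$ and $1\le j\le J$, form an undirected graph on $V\setminus\{p\}$. Join distinct $x,y$ whenever
$$\hat H(y\mid Z,p)-\hat H(y\mid Z,x)>10j\eta$$
for some $Z\subseteq V\setminus\{x,y\}$ with $|Z|\le d-1$. Call its components the **$(p,j)$-blocks**, and call $j$ their **level**.
2. Let $\mathcal F$ contain the singletons and all nonempty intersections of at most $5d+1$ sets, each a block or the complement of a block.
3. A **division** of $A\in\mathcal F$ is a partition of $A$ into at least two members of $\mathcal F$, obtained by intersecting $A$ with one of the following lists and discarding empty sets:
   - (a) $V\setminus B$ and the $(p,j)$-blocks inside $B$, for a $(p,i)$-block $B$ and $i<j$;
   - (b) $\{p\}$ and all the $(p,j)$-blocks.
4. For $A\in\mathcal F$ and $W\subseteq V\setminus A$ with $|W|\le5d$, compute $\mathrm{cost}(A,W)$ in order of increasing $|A|$.
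   - (a) If $A=\{u\}$, minimize $\hat H(u\mid K)$ over parent sets $K\subseteq W$ with $|K|\le d$.
   - (b) Otherwise choose a division $(A_i)$ and a vertex $r\in A\cup W\cup\{0\}$. Place each member of $W\setminus\{r\}$ in at most one set $W_i$. Add $r$ to $W_i$ whenever $r\notin A_i\cup\{0\}$. Minimize $\sum_i\mathrm{cost}(A_i,W_i)$ over all such choices with every $|W_i|\le5d$. An empty minimum is $\infty$.
5. Return the graph $\hat G$ formed by the parent sets attaining $\mathrm{cost}(U,\emptyset)$, as $U$ ranges over the $(0,J)$-blocks. If one of these costs is infinite, return the empty graph.

By induction, the solution for $(A,W)$ is a forest on $A\cup W$, because the sets $A_i\cup W_i$ can meet only in $r$. So $\hat G$ is always a $d$-polytree. There are at most $(n+1)nJ$ blocks, so for $d<n$ the algorithm takes $n^{O(d)}$ operations. For fixed $p$, blocks of a higher level refine those of a lower level. Enlarging $W$ cannot increase $\mathrm{cost}(A,W)$.

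## 3 Nonparametric Case

Let each variable take values in $[0,1]$. Fix $\beta>0$, $M>1$ and $0\le T<1$.

**Smoothness$(\beta,M)$:** Each $p_u$ has Hölder norm at most $M$, jointly in its arguments. That is, its derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $M$, and those of the highest order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$.

**Lower Bound$(T)$:** Each $p_u\ge T$. For $T=0$ this is no restriction.

Let $\mathcal P$ be the class of distributions satisfying these assumptions and the Markov Assumption, with $n\ge d+2$. We observe $N$ independent samples from $P\in\mathcal P$. Put $\Lambda=\log(nN)$ and
$$\kappa_0=\frac{\beta}{\beta+k},\qquad \kappa_1=\frac{2\beta}{2\beta+k},\qquad \kappa_2=\frac{4\beta}{4\beta+k}.$$
Let $\sigma=\kappa_2$ if $\beta>k/4$. Otherwise fix any $\sigma\in(\kappa_1,2\beta/k)$. In both cases $\kappa_1<\sigma\le\kappa_2$ and $\sigma<2\beta/k$. Positive constants $c,C,N_0$ depend only on $d,\beta,M,T,\sigma$ and may change from line to line.

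**Theorem 3.1.** *There is an estimator that uses $n^{O(d)}N^{O(1)}$ arithmetic operations and logarithms, and returns a $d$-polytree $\hat G$ and a distribution $\hat Q$ Markov to $\hat G$. For all $N\ge N_0$ and $P\in\mathcal P$:*

*(i) if $T=0$, then $\mathbb E\,D(P\|\hat Q)\le Cn\Lambda^5N^{-\kappa_0}$;*

*(ii) if $T>0$ and $\log n\le N^c$, then*
$$\mathbb E\,D(P\|\hat Q)\le CnN^{-\kappa_1},\qquad \mathbb E\,D(P\|P_{\hat G})\le Cn\Lambda^4N^{-\sigma}.$$

**Theorem 3.2.** *Every density estimator has maximal risk over $\mathcal P$ at least $cnN^{-\kappa_1}$. If $T=0$ and $M$ exceeds a constant depending on $\beta$, its maximal risk is at least $cnN^{-\kappa_0}$. Every rule that selects a $d$-polytree $\hat G$ has $\sup_{\mathcal P}\mathbb E\,D(P\|P_{\hat G})\ge cnN^{-\kappa_2}$.*

### 3.1 Accuracy in the inference of structure

Write $\bar h$ and $\bar\lambda$ for the averages of $h$ and $\lambda$ over an *evaluation sample*. These involve the true densities and appear only in the analysis. This subsection uses only the Markov Assumption, finiteness of the entropies, and two conditions:

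- **(E1)** $|\hat H(S)-\bar h(S)|\le\eta/2$ whenever $|S|\le k$.
- **(E2)** $|\bar\lambda(E;F\mid Z)-I(E;F\mid Z)|\le\gamma I(E;F\mid Z)+\eta$ whenever $|E\cup F\cup Z|\le2d+4$.

We will show that they imply $D(P\|P_{\hat G})=O(L^2n\eta)$. Most of the work is to show that the algorithm considers at least one good polytree.

Deleting an edge $\alpha=(w\to u)$ splits $G$ into a **head side** $S_\alpha\ni u$ and a **tail side**. The **branches** of $p$ are the head sides of the edges out of $p$. Let $\mathrm{Out}(p)$ be their union, and let $\mathrm{Out}(0)=V$. Write $p\preceq w$ if $p$ is $0$, is $w$, or is an ancestor of $w$. If $x\in\mathrm{Out}(p)$ and $p\not\preceq x$, the path between them has a collider, so they have no common ancestor.

Define the **strength of $\alpha$ given $p$** by
$$e(\alpha\mid p)=I(V\setminus S_\alpha;\,S_\alpha\mid p),\qquad e(\alpha)=e(\alpha\mid0).$$

**Lemma 3.3.** *Let $\alpha=(w\to u)$ and $Z=pa(u)\setminus\{w\}$.*

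*(a) If $x,y$ are on opposite sides of $\alpha$, then $I(x;y\mid Z',p)\le e(\alpha\mid p)$ for every $Z'$.*

*(b) If $p$ is $0$ or is on the tail side, then $e(\alpha\mid p)=e(\alpha)-I(p;S_\alpha)$.*

*(c) If $u\in\mathrm{Out}(p)$, then $e(\alpha\mid p)=I(w;u\mid Z,p)$ and $I(u;p\mid pa(u))=0$. In particular $e(\alpha\mid w)=0$. If also $p\not\preceq w$, then $e(\alpha\mid p)=e(\alpha)$.*

*(d) If both ends of $\alpha$ lie in a branch $S$ of $p$, and $p'\notin S$, then $e(\alpha\mid p)\le e(\alpha\mid p')$.*

*(e) If $p,p'$ are independent and on the tail side, then $I(p';S_\alpha)\le e(\alpha\mid p)$.*

*(f) Suppose a directed path starts at $y$, contains $\alpha'$, and ends with $\alpha$. If $p\preceq\mathrm{tail}(\alpha')$, then $e(\alpha\mid p)\le e(\alpha\mid y)+e(\alpha'\mid p)$.*

*Proof.* Parts (a) and (b) are the chain rule.

For (c), every moral edge between the two sides joins $w$ to $\{u\}\cup Z$. Hence $e(\alpha\mid p)=I(w;u,Z\mid p)$. Since $u\in\mathrm{Out}(p)$, the vertex $p$ is neither $u$ nor a descendant of $u$, so $I(u;p\mid pa(u))=0$. The tail side has no common ancestor with $Z$, and none with $Z\cup\{p\}$ when $p\in S_\alpha$. Thus $I(w;Z\mid p)=0$, which gives the formula. Now suppose $p\not\preceq w$. Then $p$ has no common ancestor with the side opposite to it. By the chain rule, conditioning on $p$ leaves the strength unchanged.

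For (d), the family of $u$ lies in $S\cup\{p\}$, and $S$ is independent of $p'$ given $p$. So $e(\alpha\mid p)=I(w;u\mid Z,p,p')$, and (a) applies.

For (e), independence gives $I(p';S_\alpha)\le I(p';S_\alpha\mid p)\le e(\alpha\mid p)$.

For (f), part (b) and $S_\alpha\subseteq S_{\alpha'}$ give
$$e(\alpha\mid p)-e(\alpha\mid y)=I(y;S_\alpha)-I(p;S_\alpha)\le I(y;S_\alpha\mid p)\le e(\alpha'\mid p).\qquad\square$$

**Lemma 3.4.** *(a) Every edge $\alpha$ on the path between two members of a $(p,j)$-block has $e(\alpha\mid p)>(10j-5)\eta$. In particular, a $(p,j)$-block that meets a branch of $p$ lies inside it.*

*(b) If the head of $\alpha$ is in $\mathrm{Out}(p)$ and $e(\alpha\mid p)>(10j+5)\eta$, then the ends of $\alpha$ lie in one $(p,j)$-block.*

*(c) Let $B$ be a $(p,j)$-block in a branch $S$ of $p$. If $p'\notin S$, $B$ meets $\mathrm{Out}(p')$, and $i<j$, then $B$ lies in one $(p',i)$-block.*

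*Proof.* As in Bhattacharyya et al. (2021), we express a difference of scores through conditional information:
$$\bar h(y\mid Z,p)-\bar h(y\mid Z,x)=\bar\lambda(y;x\mid Z,p)-\bar\lambda(y;p\mid Z,x).$$
By (E1), the statistic in step 1 is within $2\eta$ of this quantity.

Suppose $e(\alpha\mid p)\le(10j-5)\eta$ and $x,y$ are on opposite sides of $\alpha$. By (E2) and Lemma 3.3(a), the statistic is at most $(1+\gamma)e(\alpha\mid p)+4\eta\le10j\eta$. So no joined pair crosses $\alpha$, which proves (a).

For (b), let $\alpha=(w\to u)$. Its strength is positive, so $p\ne w$. Take $x=w$, $y=u$ and $Z=pa(u)\setminus\{w\}$. By Lemma 3.3(c), the statistic is at least $(1-\gamma)e(\alpha\mid p)-4\eta>10j\eta$.

For (c), $S$ is connected and avoids $p'$, so $S\subseteq\mathrm{Out}(p')$. By (a) and Lemma 3.3(d), each edge on a path between members of $B$ has strength above $(10i+5)\eta$ given $p'$. Apply (b). $\square$

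Fix a $(0,J)$-block $U$, and let $\bar U$ be the smallest subtree of $G$ containing it. Put $\theta=(20L+5)\eta$. Lemma 3.4 gives three facts that we use repeatedly:

- Every edge of $\bar U$ has $e(\alpha)>2\theta$.
- Every edge between different $(0,J)$-blocks has $e(\alpha)\le3\theta$.
- Suppose the head of $\alpha$ is in $\mathrm{Out}(p)$ and its ends are not in one $(p,j)$-block, where $j\le2L$. Then $e(\alpha\mid p)\le\theta$. If $\alpha$ is also in $\bar U$, Lemma 3.3(c) forces $p\preceq\mathrm{tail}(\alpha)$.

**Lemma 3.5.** *Let $s,t\in\bar U$ satisfy $t\in\mathrm{Out}(s)$ and $s\in\mathrm{Out}(t)$, and let $i,j\le2L$. Every $x\in\bar U$ lies in the $(s,i)$-block of $t$ or in the $(t,j)$-block of $s$.*

*Proof.* Suppose $x$ lies in neither. Then the path from $x$ to $t$ has an edge $\alpha$ with $e(\alpha\mid s)\le\theta$ and $s\preceq\mathrm{tail}(\alpha)$. Indeed, if the path contains $s$, take the edge from $s$ towards $t$. Otherwise the path lies in a branch of $s$, and the third fact applies. Likewise, the path from $x$ to $s$ has an edge $\alpha'$ with $e(\alpha'\mid t)\le\theta$ and $t\preceq\mathrm{tail}(\alpha')$.

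Let $m$ be the vertex where the paths between $x,s,t$ meet. If $\alpha$ were between $m$ and $t$, it would point towards $t$, and the path from $t$ to $\alpha'$ could not be directed. So $\alpha$ is between $m$ and $x$, and by symmetry so is $\alpha'$. Both point towards $x$, and we may assume $S_{\alpha'}\subseteq S_\alpha$.

The vertices $s,t$ have no common ancestor, so they are independent. Lemma 3.3(b) and (e) give
$$e(\alpha')=e(\alpha'\mid t)+I(t;S_{\alpha'})\le\theta+e(\alpha\mid s)\le2\theta.$$
This is impossible for an edge of $\bar U$. $\square$

We now divide $U$ recursively. The construction may use $G$, since it only has to exhibit one solution available to the algorithm.

A **constraint** is a block $B$ of a vertex $t\in\bar U$, its **anchor**, lying in a branch $S$ of $t$. It is of one of two kinds.

- An **inclusion** allows the set $B$ and has **region** $S$.
- An **exclusion** allows the set $V\setminus B$ and has region $V\setminus S$.

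For a set $\mathcal C$ of constraints, let $A(\mathcal C)$ be the intersection of $U$ with the allowed sets. Let $R(\mathcal C)$ be the intersection of $\bar U$ with the regions, which is a subtree. Call $\mathcal C$ a **piece of depth $\ell$** if both sets are nonempty, its inclusions have levels in $(L,L+\ell]$, and its exclusions have levels in $(L-\ell,L]$. We start from the piece with no constraints, at depth $0$.

A **step** at depth $\ell<L$ chooses a **pivot** $p\in R(\mathcal C)$ and one of two lists of sets.

- A **cut** chooses a $(p,L-\ell)$-block $B$ in a branch of $p$. Its list is $V\setminus B$ and the $(p,L+\ell+1)$-blocks inside $B$.
- A **release** requires $A(\mathcal C)\subseteq\{p\}\cup\mathrm{Out}(p)$. Its list is the $(p,L+\ell+1)$-blocks in $\mathrm{Out}(p)$. If $p\in A(\mathcal C)$, then $p$ becomes a **leaf**.

For each listed set $X$ that meets $A(\mathcal C)$, form $\mathcal C_X$ as follows. Add the constraint anchored at $p$ that allows $X$. Keep an old inclusion only if its anchor is in $X$. Keep an old exclusion only if its block meets $X$. The next lemma shows that discarding the other constraints changes nothing.

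**Lemma 3.6.** *$\mathcal C_X$ is a piece of depth $\ell+1$, and $A(\mathcal C_X)=A(\mathcal C)\cap X$.*

*Proof.* A discarded exclusion removes nothing from $X$. Consider a discarded inclusion with anchor $t\notin X$ and block $B_t$. We have $p\in\mathrm{Out}(t)$, because $p\in R(\mathcal C)$. It suffices to show that $U\cap X$ lies in one block of $t$ at the level of $B_t$. That block must be $B_t$, since $X$ meets $A(\mathcal C)$.

- If $X=V\setminus B$, then $t\in B\subseteq\mathrm{Out}(p)$, and Lemma 3.5 applies.
- If $X$ is a block in a branch containing $t$, it is disjoint from the block of $t$ at its own level, and Lemma 3.5 applies again.
- If $X$ is a block in a branch not containing $t$, use Lemma 3.4(c).

It remains to show that $R(\mathcal C_X)$ is nonempty. If $X=V\setminus B$, it contains $p$. Otherwise $X$ lies in the head side of an edge $p\to p'$, and $p'\in\bar U$. An old region can contain $p$ and omit $p'$ only if it belongs to an exclusion anchored at $p$. The block of that exclusion has a lower level than $X$ and does not contain $X$. It is therefore disjoint from $X$, and the exclusion is discarded. So $p'\in R(\mathcal C_X)$. $\square$

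We next alternate between reducing the size of a piece and reducing its description, as is usual in balancing tree decompositions (Bodlaender, 1988).

**Lemma 3.7.** *The steps can be chosen so that every piece has at most $5d$ constraints and every vertex of $U$ becomes a leaf within $L$ steps.*

*Proof.* Give each constraint a **marker**: its anchor if it is an inclusion, and any member of its block if it is an exclusion.

We group steps into rounds. Let a round start at a piece $\mathcal C$ of depth $\ell$, and write $A=A(\mathcal C)$, $R=R(\mathcal C)$ and $i=L-\ell$. If $|\mathcal C|\le3d$, give weight one to each member of $A$. Otherwise give weight one to each marker, with multiplicity. Call a set *heavy* if it has more than half of the total weight.

For each edge $w\to u$ of $R$, select $u$ if the head side contains a heavy $(w,i)$-block, and select $w$ otherwise. Since $R$ is a finite tree, some $z\in R$ is selected on all its edges in $R$.

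Process the parents $s\in R$ of $z$ in turn. Cut each continuing piece at $s$, choosing the block $B$ that contains the heavy $(s,i)$-block. The piece for $V\setminus B$ leaves the round, and the others continue. Their regions still contain $z$ and the unprocessed parents, because the new inclusion has region $S_{s\to z}$.

After these cuts, each continuing piece $\mathcal C'$ has $A(\mathcal C')\subseteq S_{s\to z}$ for every parent $s$ of $z$. For $s\in R$, this follows from the cut. For $s\notin R$, either $s\notin\bar U$ or $\mathcal C$ already has an inclusion with region $S_{s\to z}$. Hence $A(\mathcal C')\subseteq\{z\}\cup\mathrm{Out}(z)$. End the round by releasing $z$ in each continuing piece.

We claim that every piece $\mathcal C'$ leaving the round has one of two outcomes.

- **(I)** Some set $Y$ that is not heavy contains $A(\mathcal C')$ and the markers of all constraints inherited from $\mathcal C$. There are at most $d$ other constraints.
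- **(II)** $\mathcal C'$ has no more constraints than $\mathcal C$, and fewer exclusions.

For a piece that leaves at a cut, take $Y=V\setminus B$. Kept inclusions have their anchors in $Y$. If an old exclusion has its marker in $B$, Lemma 3.4(c) puts its whole block in $B$, so it is discarded. At most $d$ cuts have been made. This is (I).

For a piece formed at the release, let its block $X$ lie in the head side of $z\to z'$. The inclusions added by the cuts are discarded, so exactly one constraint is new.

If $z'\in R$, let $Y$ be the $(z,i)$-block containing $X$. It is not heavy, because $z$ was selected. Kept inclusions have anchors in $X$. Kept exclusions meet $X$, so their blocks lie in $Y$ by Lemma 3.4(c). This is (I).

If $z'\notin R$, then $\mathcal C$ has an exclusion anchored at $z$. It has been discarded, as in Lemma 3.6. This is (II).

Outcome (I) takes a piece with at most $3d$ constraints to one with at most $4d$, and halves $|A|$. It takes a piece with more than $3d$ and at most $4d$ constraints to one with at most $3d$. So there are at most $4d$ constraints between rounds and at most $5d$ during them.

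Outcome (II) can occur at most $4d$ times in succession. Of two successive occurrences of (I), at least one halves $|A|$. Hence $|A|$ is halved every $2(4d+1)$ rounds. A round has at most $d+1$ steps, and $2(4d+1)(d+1)\le20d^2$. So no piece survives $L$ steps. $\square$

The next lemma bounds the error from a changed parent set by a sum of edge strengths. Spirtes and Zhang (2014) and Wang and Spirtes (2021) control the effect of missed edges in this way. Here an edge may also have its tail moved to an ancestor.

**Lemma 3.8.** *There are sets $K_u$ of at most $d$ proper ancestors of $u$, for $u\in U$, such that*
$$\mathrm{cost}(U,\emptyset)\le\sum_{u\in U}\hat H(u\mid K_u),\qquad I(u;pa(u)\mid K_u)\le3\theta L\,|pa(u)|.$$

*Proof.* Use the steps of Lemma 3.7. A pivot need not belong to the set being divided, so we give each inclusion, with anchor $t$, a representative $\rho(t)\preceq t$. In a piece of depth $\ell$ with $A=A(\mathcal C)$, we maintain two properties. The nonzero representatives are distinct and lie outside $A$. Also,
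$$e(\alpha\mid\rho(t))\le e(\alpha\mid t)+3\theta\ell\quad\text{whenever }\alpha=(w\to u),\ u\in A,\ t\preceq w.\tag{1}$$

At a step with pivot $p$, all new inclusions receive the following representative $r$. In checking (1) at depth $\ell+1$, let $\alpha=(w\to u)$ have $u\in A$ and $p\preceq w$.

- If $p\in A$, take $r=p$.
- If $p\notin U$, take $r=0$. The directed path from $p$ to $u$ has an edge of strength at most $3\theta$, and Lemma 3.3(f) applies.
- Otherwise $p\in U\setminus A$. Since $p\in R(\mathcal C)$, it is in no excluded block. Fix an inclusion whose block omits $p$, and let $t$ be its anchor. The directed path from $p$ to $u$ lies in $\bar U$ and in a branch of $t$. So it has an edge $\alpha'$ with $e(\alpha'\mid t)\le\theta$ and $t\preceq\mathrm{tail}(\alpha')$.
  - If $t\preceq p$, take $r=\rho(t)$ and combine Lemma 3.3(f) with (1).
  - If $t\not\preceq p$, take $r=0$. Then $p,t$ are independent, and Lemma 3.3(b) and (e) give $e(\alpha)\le e(\alpha\mid p)+\theta$.

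When $r=\rho(t)$ is chosen, $t\notin\mathrm{Out}(p)$. Its inclusion is therefore discarded from every piece that receives a new inclusion. So the representatives remain distinct.

Let $W$ be the set of nonzero representatives of a piece. Send $\rho(t)$ to the part whose listed set contains $t$. At a release, send it to the leaf, if there is one, when $t\notin\mathrm{Out}(p)$. With the vertex $r$ above, each step is then one of the choices in step 4(b) of the algorithm. All its parts are in $\mathcal F$ by Lemmas 3.6 and 3.7. If a step has just one nonempty part, it only replaces $W$ by a subset, and monotonicity of the cost applies instead. The first inequality follows by induction, provided each $K_u$ consists of representatives sent to the leaf $u$.

Consider the piece in which $u$ is released, and an edge $\alpha=(w\to u)$. Then $w\notin A$. Also, $w$ is in no excluded block. Such a block lies in a branch that omits $u$, and no edge leaves a branch.

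If $w\notin U$, put $r_\alpha=0$, so that $e(\alpha\mid r_\alpha)\le3\theta$. Otherwise some inclusion, with anchor $t$, has a block containing $u$ but not $w$. Then $e(\alpha\mid t)\le\theta$ and $t\preceq w$. Put $r_\alpha=\rho(t)$, which is $0$ or is sent to the leaf. By (1), $e(\alpha\mid r_\alpha)\le3\theta L$.

Let $K_u$ consist of the nonzero $r_\alpha$. Expanding over the parents by the chain rule and using Lemma 3.3(a) gives $I(u;pa(u)\mid K_u)\le\sum_\alpha e(\alpha\mid r_\alpha)$. $\square$

It remains to show that a polytree with a small estimated cost is close to $P$. The first half of the next proof extends to polytrees the ordering lemma of Daskalakis and Pan (2017) for two trees.

**Lemma 3.9.** *For every $d$-polytree $G'$, the difference $\sum_u h(u\mid pa'(u))-h(V)$ is a sum of at most $3n$ terms $\lambda(E;F\mid Z)$, each involving at most $2d+4$ variables.*

*Proof.* For each of $G$ and $G'$, form the bipartite graph that joins each variable to the families containing it. Both are forests. We delete variables $v_1,\dots,v_n$ from both, in a common order. The *boundary* of a component is the set of deleted variables adjacent to it. We keep all boundaries of size at most $d+1$, apart from at most one exception of size $d+2$ across the two forests.

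Take a component that contains a variable and has at most $d+2$ boundary vertices. Attach these as leaves and consider the subtree spanning them. The component has a variable with at most $d$ of these leaves in each direction:

- With at most $d$ leaves, any variable will do.
- With $d+1$ leaves, take any internal variable of the subtree. If there were none, the whole component would be a single family.
- With $d+2$ leaves, take a variable of degree at least three in the subtree. If there is none, two families have degree at least three, since no family has degree $d+2$. Take a variable between them.

Deleting this variable leaves boundaries of size at most $d+1$ in that component. Do this in the exceptional component if there is one, and otherwise in any component containing a variable. In the other forest, at most one fragment inherits $d+1$ old boundary vertices. So the invariant is preserved.

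Let $\partial_i$ and $\partial_i'$ be the boundaries, for $G$ and $G'$, of the components containing $v_i$ just before its deletion. Then $|\partial_i\cup\partial_i'|\le2d+3$. In the moral graph of $G$, the set $\partial_i$ separates $v_i$ from the other earlier variables. Hence
$$\sum_i h(v_i\mid\partial_i')-h(V)=\sum_i\lambda(v_i;\partial_i\mid\partial_i').\tag{2}$$

Put $\tau(E)=\sum_{v\in E}h(v)-h(E)$. In the forest of $G'$, restore the variables in reverse order and follow the sum of $\tau$ over the boundaries. It starts at $\sum_u\tau(\{u\}\cup pa'(u))$ and ends at $0$.

Restoring $v_i$ first merges boundaries that pairwise meet only in $v_i$. Merging $E$ and $F$ adds $\lambda(E;F\mid v_i)$ to the sum, and there are fewer than $n$ mergers in all. It then removes $v_i$ from the merged boundary, which subtracts $h(v_i)-h(v_i\mid\partial_i')$. Therefore
$$\sum_u h(u\mid pa'(u))=\sum_i h(v_i\mid\partial_i')+\sum_{\text{mergers}}\lambda(E;F\mid v_i)+\sum_u\tau(pa'(u)).$$
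By the chain rule, the last sum consists of at most $n$ terms of the required form. Combine this with (2). $\square$

**Theorem 3.10.** *Under (E1) and (E2), $D(P\|P_{\hat G})\le312L^2n\eta$.*

*Proof.* Since $K_u$ contains no descendant of $u$,
$$h(u\mid K_u)-h(u\mid pa(u))=\lambda(u;pa(u)\mid K_u).$$
Sum Lemma 3.8 over the blocks $U$. The graph $G$ has fewer than $n$ edges, so (E1) and (E2) give
$$\sum_u\bar h(u\mid pa_{\hat G}(u))-\bar h(V)\le6\theta Ln+3n\eta.$$
By Lemma 3.9 and (E2), the left side is at least $\frac12D(P\|P_{\hat G})-3n\eta$. Finally, $\theta\le25L\eta$. $\square$

### 3.2 Accuracy in the inference of densities

We first show that small marginals are smooth, with constants that do not depend on $n$ or on the out-degrees.

**Lemma 3.11.** *For $P\in\mathcal P$ and every $S$, we have $T^{|S|}\le f_S\le M^{|S|}$. For $|S|\le k$, the $\beta$-Hölder norm of $f_S$ is at most $C$.*

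*Proof.* Let $A$ consist of $S$ and its ancestors, so that $f_S=\int\prod_{u\in A}p_u\,dx_{A\setminus S}$. For fixed $x_S$, the factors with $u\notin S$ have a product that integrates to one. This gives the two bounds.

Different children of a vertex have disjoint sets of descendants. So each member of $S$ has at most $|S|-1$ children in $A$, and at most $|S|^2$ factors involve $x_S$. Their product has Hölder norm at most $C$ in $x_S$. The product of the other factors is a probability density in $x_{A\setminus S}$ that does not depend on $x_S$. Thus $f_S$ is an average of functions of norm at most $C$. $\square$

**Lemma 3.12.** *Let $Y$ satisfy $\mathbb Ee^{-Y}\le1$ and $\mathbb Ee^{Y/2}\le\Omega$, where $\Omega\ge1$. Let $\mu=\mathbb EY$, and let $\bar Y$ be the average of $N$ independent copies. For $0<\gamma\le1$ and $\eta>0$,*
$$\Pr\big(|\bar Y-\mu|>\gamma\mu+\eta\big)\le3\exp\Big(-\frac{N\gamma\eta}{12\log(70N\Omega)}\Big).$$

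*Proof.* Put $B=4\log(70N\Omega)$ and let $|\xi|\le1/B$. For $y\le B$ we have $y^2\le(2+B)(e^{-y}-1+y)$, and $\mathbb E(e^{-Y}-1+Y)\le\mu$. So the event $|Y|\le B$ contributes at most $6B\mu$ to $\mathbb E[Y^2e^{|\xi Y|}]$.

For $|y|>B$ we have $y^2e^{|\xi y|}\le35e^{-B/4}e^{|y|/2}$. So the other event contributes at most $1/N$. Hence
$$\mathbb Ee^{\xi Y}\le\exp\big(\xi\mu+\xi^2(3B\mu+1/N)\big).$$
Apply Chernoff's bound with $\xi=\pm\gamma/(3B)$. $\square$

Each $\lambda$ in (E2) is a log-likelihood ratio, so $\mathbb Ee^{-\lambda}\le1$. Since $\mathbb E[1/f_S]\le1$ for every $S$, Lemma 3.11 and the Cauchy–Schwarz inequality give $\mathbb Ee^{\lambda/2}\le M^{2d+4}$. There are at most $(8n)^{2d+4}$ triples. So, with an evaluation sample of size $N'$,
$$\Pr(\text{(E2) fails})\le3(8n)^{2d+4}\exp\Big(-\frac{N'\gamma\eta}{12\log(70N'M^{2d+4})}\Big).\tag{3}$$

**Density Estimation Algorithm:** Compute the estimates $\hat H(S)$ and positive functions $\hat g_S$ specified below. Run the Block Search Algorithm. For each vertex $u$, with family $S$ in $\hat G$, use $\hat g_S/\int\hat g_S\,dx_u$ as its conditional density. Let $\hat Q$ be their product.

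For a positive function $g$, put $D(f,g)=\int(f\log(f/g)-f+g)\ge0$. The expected conditional divergence at $u$ equals $D(f_S,\hat g_S)-D(f_{S\setminus u},\int\hat g_S\,dx_u)$. Therefore
$$D(P\|\hat Q)\le D(P\|P_{\hat G})+\sum_{S\text{ a family of }\hat G}D(f_S,\hat g_S).\tag{4}$$

Below, a *piecewise polynomial of resolution $b$* is a polynomial of degree less than $\beta$ on each of the $b^{|S|}$ equal subcubes of $[0,1]^S$.

*Proof of Theorem 3.1(i).* Let $b=\lceil N^{1/(\beta+k)}\rceil$. Let $\mathcal Q_S$ contain the piecewise polynomials of resolution $b$ with values in $[1/N,M^k+1]$ whose coefficients, after rescaling each subcube to the unit cube, are multiples of $1/N$. There are $N^{O(1)}$ choices on each subcube, so $\log|\mathcal Q_S|\le Cb^k\log N$.

Use the whole sample as the evaluation sample. Let
$$\hat H(S)=\min_{g\in\mathcal Q_S}\Big(-\overline{\log g}+\int g-1\Big),$$
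and let $\hat g_S$ attain the minimum. The minimization separates over subcubes. The degree and dimension are fixed, so the admissible polynomials can be listed in polynomial time.

By Lemma 3.11, shifted and rounded Taylor polynomials give $g^*\in\mathcal Q_S$ with $f_S\le g^*\le f_S+Cb^{-\beta}$. Thus $D(f_S,g^*)\le CN^{-\kappa_0}$.

For $g\in\mathcal Q_S$, put $Y_g=\log(f_S/g)+\int g-1$. Its mean is $D(f_S,g)$, and $Y_g\le C+\log N$. Also $\mathbb Ee^{-Y_g}\le ze^{1-z}\le1$, where $z=\int g$. By Lemma 3.12 and a union bound, with probability at least $1-1/N$,
$$|\bar Y_g-D(f_S,g)|\le\tfrac12D(f_S,g)+C\Lambda^2N^{-\kappa_0}\quad\text{for all }S\text{ and }g.$$
Now $\hat H(S)-\bar h(S)=\min_g\bar Y_g$. Comparing with $g^*$ shows that $|\hat H(S)-\bar h(S)|$ and $D(f_S,\hat g_S)$ are both at most $C\Lambda^2N^{-\kappa_0}$.

Take $\eta=\Lambda^3N^{-\kappa_0}$. For $N\ge N_0$, condition (E1) holds on this event, and (3) is at most $1/N$. Theorem 3.10 and (4) give the stated bound except on an event of probability at most $2/N$. On that event the loss is at most $Cn\log N$, because every estimated conditional density is at least $c/N$. $\square$

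To remove the logarithms when $T>0$, we make the entropy estimates more accurate than the density estimates. We use Taylor expansion with sample splitting, a method for estimating integral functionals (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996).

Let $\Pi$ be the orthogonal projection in $L^2(dx)$ onto the piecewise polynomials of resolution $b$. It fixes constants and is bounded in the supremum norm, uniformly in $b$. By Lemma 3.11, $\|f_S-\Pi f_S\|_\infty\le Cb^{-\beta}$. The *polynomial histogram* $\hat f$ replaces the coefficients of $\Pi f_S$ in an orthonormal basis by their sample averages. Thus $\int\hat f=1$, and $\int\phi\hat f$ is the sample average of $\Pi\phi$.

Put $a=1-\sigma k/(2\beta)>0$, $m=\lceil4/a\rceil$ and $b=\lceil N^{\sigma/(2\beta)}\rceil$. Split the data into $m+3$ parts of equal size, discarding any remainder. For each $S$, compute histograms $f_0,\dots,f_m$ from the first $m+1$ parts, and replace $f_0$ by $\max(f_0,T^k)$. Define
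$$\varepsilon_i=\frac{f_i-f_0}{f_0},\qquad F=\log f_0+\sum_{j=1}^m\frac{(-1)^{j-1}}{j}\,\varepsilon_1\cdots\varepsilon_j.$$
The next part is the evaluation sample, and $\hat H(S)=-\bar F$.

**Lemma 3.13.** *If $T>0$, $N\ge N_0$ and $\Lambda\le N^{a/2}$, then with probability at least $1-1/N$ we have $|\hat H(S)-\bar h(S)|\le C\Lambda N^{-\sigma}$ for all $|S|\le k$.*

*Proof.* Write $f=f_S$ and $\zeta=(\Lambda N^{-a})^{1/2}\le N^{-a/4}$. Each probability bound below is applied with failure probability $(nN)^{-C}$, which allows a union bound over $S$.

We have $b^k/N\le CN^{-a}$, and $b^{-\beta}\le\zeta$ because $\sigma>\kappa_1$. Bernstein's inequality for the histogram coefficients gives $\|f_i-f\|_\infty\le C\zeta$ for every $i$.

Put $\varepsilon=(\Pi f-f_0)/f_0$, and let $F^*$ be $F$ with every $\varepsilon_i$ replaced by $\varepsilon$. Taylor's theorem gives
$$\|F^*-\log\Pi f\|_\infty\le C\zeta^{m+1}\le C/N.$$
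Since $\Pi f$ is a density bounded below,
$$0\le\int f\log\frac{f}{\Pi f}\le\int\frac{(f-\Pi f)^2}{\Pi f}\le CN^{-\sigma}.$$

Telescoping the products gives $\int f\,(F-F^*)=\sum_{i=1}^m\int\phi_i\,(f_i-\Pi f)$, where
$$\phi_i=\frac f{f_0}\sum_{j=i}^m\frac{(-1)^{j-1}}j\,\varepsilon_1\cdots\varepsilon_{i-1}\,\varepsilon^{j-i}.$$
Here $\phi_i$ depends only on $f_0,\dots,f_{i-1}$. We have $\|\phi_i\|_\infty\le C\zeta$ for $i\ge2$, and $\|\phi_1-1\|_\infty\le C\zeta$. We may replace $\phi_1$ by $\phi_1-1$, because $\int(f_1-\Pi f)=0$. Conditionally on the earlier parts, each integral is then a centered average of independent variables bounded by $C\zeta$. Hoeffding's inequality bounds it by $C\zeta\sqrt{\Lambda/N}$.

Finally, $\|F-\log f\|_\infty\le C\zeta$. So the evaluation average of $F-\log f$ is within $C\zeta\sqrt{\Lambda/N}$ of $\int f\,(F-\log f)$. Since $\sigma\le\kappa_2$,
$$\zeta\sqrt{\Lambda/N}=\Lambda N^{-1+\sigma k/(4\beta)}\le\Lambda N^{-\sigma}.\qquad\square$$

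*Proof of Theorem 3.1(ii).* Choose $c$ and $N_0$ so that $\log n\le N^c$ implies both $\Lambda\le N^{a/2}$ and $\Lambda^4\le N^{\sigma-\kappa_1}$. Take $\eta=\Lambda^2N^{-\sigma}$. By Lemma 3.13 and (3), conditions (E1) and (E2) hold with probability at least $1-2/N$. By Lemma 3.11, we always have $D(P\|P_{\hat G})\le Cn$. Theorem 3.10 now gives the bound for $\hat G$.

From the last part of the data, compute a histogram $\hat f_S$ of resolution $b=\lceil N^{1/(2\beta+k)}\rceil$. Put $\hat g_S=\max(\hat f_S,T^k)$. These functions are independent of $\hat G$, and
$$\mathbb E\,D(f_S,\hat g_S)\le T^{-k}\,\mathbb E\int(\hat f_S-f_S)^2\le C(b^k/N+b^{-2\beta})\le CN^{-\kappa_1}.$$
Substitute in (4). $\square$

The same argument covers discrete variables, with no lower bound on their probabilities.

**Corollary 3.14.** *Suppose $P$ satisfies the Markov Assumption, $d<n$, and each variable takes $q\ge2$ values. With empirical entropies and a suitable $\eta$, the Block Search Algorithm satisfies, with probability at least $1-\delta$,*
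$$D(P\|P_{\hat G})\le Cd^8\log^5(nqN)\,\frac{n\,(q^{d+1}+\log(1/\delta))}{N},$$
*where $C$ is an absolute constant.*

*Proof.* Take densities with respect to the uniform probability measure, so that (3) holds with $M=q$ and $N'=N$. The difference $\bar h(S)-\hat H(S)$ is the divergence of the empirical marginal from the true one. It exceeds $\eta/2$ with probability at most $(N+1)^{q^k}e^{-N\eta/2}$ (Cover and Thomas, 2006, Theorem 11.2.1). So (E1) and (E2) hold with probability at least $1-\delta$ for $\eta=Cd^4\log^3(nqN)(q^k+\log(1/\delta))/N$. Apply Theorem 3.10. $\square$

On a fixed graph of in-degree $d$, the add-one estimator has excess divergence at most $\epsilon$ from $\tilde O(nq^{d+1}/\epsilon)$ samples (Bhattacharyya et al., 2021, Theorem 1.4 and its extension to Bayesian networks). Applying it to $\hat G$ with fresh data gives that same sample bound for an unknown polytree.

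### 3.3 Optimality of the rates

*Proof of Theorem 3.2.* We use the standard constructions of Assouad and Ingster (Tsybakov, 2009; Ingster, 1987). Fix a smooth nonzero $\psi$ supported inside $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. For $j\in\{0,\dots,b-1\}^k$, put $\psi_j(x)=\prod_i\psi(bx_i-j_i)$. For signs $\omega_j$ and a small constant $a_0>0$, put
$$f_\omega=1+a_0b^{-\beta}\sum_j\omega_j\psi_j.$$
Integrating out any coordinate gives $1$. So $f_\omega$ is an admissible conditional density for one variable with $d$ independent uniform parents.

Form $\lfloor n/(d+2)\rfloor$ independent groups of $d+2$ variables. In each group, give density $f_\omega$ to a subset $E$ of size $k$, with independent uniform signs. All other variables are independent and uniform.

*Density estimation.* Fix $E$ in each group. The Bayes estimator for Kullback–Leibler loss is the posterior predictive density, which is a product over groups. So the Bayes risk is the sum of the risks of the groups.

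Changing one sign changes $f_\omega$ on one subcube, by squared Hellinger distance of order $a_0^2b^{-2\beta-k}$. Take $b=\lceil N^{1/(2\beta+k)}\rceil$. For small $a_0$, the two laws of the sample are then within total variation $1/2$. Assouad's lemma gives average squared Hellinger risk at least $cb^{-2\beta}$ in each group. Divergence dominates squared Hellinger distance, so the total risk is at least $cnN^{-\kappa_1}$.

For $T=0$, let $u$ be the child in $E$, and let $\varphi$ be a smooth density vanishing on $[0,1/2]$. Replace the constant $1$ in $f_\omega$ by
$$(1-2a_0b^{-\beta})\varphi(x_u)+2a_0b^{-\beta},$$
take $b$ even, and keep only the bumps in $\{x_u\le1/2\}$. This is admissible for large $M$. One sign now contributes squared Hellinger distance of order $a_0b^{-\beta-k}$. The same argument with $b=2\lceil N^{1/(\beta+k)}\rceil$ gives $cnN^{-\kappa_0}$.

*Graph selection.* Return to the first construction, with $b=\lceil N^{2/(4\beta+k)}\rceil$. Choose $E$ uniformly among the $d+2$ possibilities in each group.

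A set of at most $k$ variables is uniform unless it is one of the sets $E$. Distinct vertices have distinct families. So $D(P\|P_{\hat G})$ is the sum of $\int f_\omega\log f_\omega\ge cb^{-2\beta}$ over the groups whose set $E$ is not a family of $\hat G$. No polytree has all $d+2$ possibilities as families, because any three of them would create a cycle.

Fix a group and its set $E$, and put $v=a_0^2b^{-2\beta}\int\psi_j^2$. The $\chi^2$ divergence of its sample law, averaged over signs, from the uniform law is
$$\mathbb E_{\omega,\omega'}\Big(1+v\sum_j\omega_j\omega_j'\Big)^N-1\le e^{N^2v^2b^k/2}-1\le e^{a_0^4/2}-1.$$
For small $a_0$, the total variation distance is therefore at most $1/(2d+4)$. If this group's data were uniform, $\hat G$ would be independent of $E$ and would miss it with probability at least $1/(d+2)$. So it actually misses $E$ with probability at least $1/(2d+4)$. Summing over groups gives $cnN^{-\kappa_2}$. $\square$

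## 4 Discussion

A smooth polytree model of bounded in-degree can be estimated in polynomial time without knowing its skeleton and without faithfulness. The rate is minimax up to a constant when the conditional densities are bounded below, and up to logarithmic factors when they may vanish. The selected graph supports an accurate model, but it need not be the causal graph, which these assumptions do not identify.

Several questions remain. Our bounds for graph selection do not match in the exponent when $\beta\le(d+1)/4$. The estimator is given $d$ and the smoothness parameters, and its analysis assumes that the polytree model is correct. The class contains noisy parities of $d$ variables, so a running time polynomial in $d$ is unlikely, but the constant in the exponent of $n^{O(d)}$ may be far from the best possible.

## References

- Bhattacharyya, Gayen, George John, Sen and Vinodchandran (2024). Distribution learning meets graph structure sampling. arXiv:2405.07914.
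- Bhattacharyya, Gayen, Price and Vinodchandran (2021). Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*.
- Birgé and Massart (1995). Estimation of integral functionals of a density. *Annals of Statistics*.
- Bodlaender (1988). NC-algorithms for graphs with small treewidth. *WG*.
- Chechetka and Guestrin (2007). Efficient principled learning of thin junction trees. *NIPS*.
- Choo, Yang, Bhattacharyya and Canonne (2024). Learning bounded-degree polytrees with known skeleton. *ALT*.
- Chow and Liu (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*.
- Cover and Thomas (2006). *Elements of Information Theory*, second edition.
- Dasgupta (1999). Learning polytrees. *UAI*.
- Daskalakis and Pan (2017). Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. *COLT*.
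- Gao and Aragam (2021). Efficient Bayesian network structure learning via local Markov boundary search. arXiv:2110.06082.
- Gao, Wang and Aragam (2025). Optimal structure learning and conditional independence testing. arXiv:2507.05689.
- Geiger, Paz and Pearl (1990). Learning causal trees from dependence information. *AAAI*.
- Györfi, Kontorovich and Weiss (2023). Tree density estimation. *IEEE Transactions on Information Theory*.
- Harviainen, Sommer and Sorge (2026). Exact and approximate algorithms for polytree learning. arXiv:2605.03622.
- Ingster (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and Its Applications*.
- Kerkyacharian and Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*.
- Lauritzen (1996). *Graphical Models*.
- Liu, Xu, Gu, Gupta, Lafferty and Wasserman (2011). Forest density estimation. *JMLR*.
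- Narasimhan and Bilmes (2004). PAC-learning bounded tree-width graphical models. *UAI*.
- Rebane and Pearl (1987). The recovery of causal poly-trees from statistical data. *UAI*.
- Spirtes and Zhang (2014). A uniformly consistent estimator of causal effects under the $k$-Triangle-Faithfulness assumption. *Statistical Science*.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*.
- Wang and Spirtes (2021). A uniformly consistent estimator of non-Gaussian causal effects under the $k$-Triangle-Faithfulness assumption. arXiv:2107.01333.
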